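\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bk}{{\bf k}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqd}{\overset{d}{=}}

\title{On Random Kernels of Residual Architectures:\\ A Proof in One Forward Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bounds of Littwin, Galanti and Wolf on the fluctuations of the Neural Tangent Kernel (NTK) of finite ResNets and DenseNets. We perturb one weight matrix in a Gaussian direction and follow the perturbation to the output. By a one-layer symmetry, each block multiplies its squared norm by an independent factor, so the required moments are products of scalar moments. The argument uses no sums over paths, no reduced networks and no recursion for mixed moments. It gives the upper and lower bounds for both architectures, with explicit constants, at every width and depth.
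\end{abstract}

\section{Introduction}

Gradient descent on a very wide network $f(x;w)$ is governed by the \emph{neural tangent kernel} $\G(x,x';w)=\langle\nabla_wf(x;w),\nabla_wf(x';w)\rangle$, which becomes deterministic when the width $n$ grows and the depth $L$ stays fixed~\cite{NTK}. At finite size, the fluctuations of a diagonal entry $\G=\G(x,x;w)$ at initialization are measured by
\begin{equation}
\eta(n,L):=\E[\G^2]/\E[\G]^2 .
\end{equation}
For vanilla ReLU networks, $\eta$ is exponential in $L/n$~\cite{HN,SK}. Littwin, Galanti and Wolf~\cite[Thms.~3 and~4]{LGW} showed that skip connections change this behavior. For a ResNet with branches of depth $m$ and scales $\alpha_l>0$, there is a $C>0$ for which
\begin{equation}\label{eq:res}
\max\Big[1,\frac{\sum_{\bu}\alpha_{l_u}^2}{\sum_{\bu,\bv}\alpha_{l_u}\alpha_{l_v}}\,\xi\Big]\le\eta\le\xi,
\qquad
\xi=\exp\Big[\frac{5m}{n}+\frac Cn\sum_{l=1}^L\frac{\alpha_l}{1+\alpha_l}\Big]\big(1+\mathcal O(1/n)\big).
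\end{equation}
Here $\bu,\bv$ run over the $mL$ branch matrices and $l_u$ is the block containing $\bu$. For a DenseNet with scale $\alpha>0$ and $L\ge2$, there are $C_1,C_2>0$ for which
\begin{equation}\label{eq:dense}
\max\Big[1,\frac{C_1}{L\log(L)^2}\,\xi\Big]\le\eta\le\xi,
\qquad
\xi=\exp[C_2/n]\big(1+\mathcal O(1/n)\big).
\end{equation}

The only earlier proof known to us is the original one. It expands Jacobian moments over pairs and quadruples of paths, factorizes their expectations, and transfers them to auxiliary ``reduced'' networks through two duality theorems. It then solves moment recursions for those networks, which for DenseNets involve all pairs of layers.

We start from a different observation. If $J$ is a Jacobian and $V$ is an independent standard Gaussian matrix, then $\langle V,J\rangle$ is distributed as $\|J\|$ times an independent standard normal variable. It is also a directional derivative, so it can be computed from input to output. In that order, each weight matrix is independent of the vector that it multiplies.

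The contributions of this note are the following.
\begin{enumerate}
\item Thm.~\ref{thm:prod} turns this observation into a product formula for each per-matrix Jacobian norm, with one proof for both architectures. It relies only on the elementary Lem.~\ref{lem:layer}.
\item Thms.~\ref{thm:res} and~\ref{thm:dense} deduce Eqs.~\ref{eq:res} and~\ref{eq:dense}, with explicit control of the constants and error terms that is uniform in depth.
\item The duality of~\cite{LGW} is not needed, but it follows in an exact form (Cor.~\ref{cor:dual}).
\end{enumerate}

\section{Preliminaries And Notations}\label{sec:prelim}

We use the models of~\cite{LGW}. The input $x\in\mathbb R^{n_0}$ is a unit vector, all hidden widths equal $n$, and the weights are i.i.d.\ $\mathcal N(0,1)$. Norms are Euclidean or Frobenius, $\phi(u)=\max(0,u)$, and $\odot$ is the entrywise product. Both architectures begin with $y^0=W^0x/\sqrt{n_0}$ and end with $f=W^{L+1}y^L/\sqrt n\in\mathbb R$.

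\medskip\noindent{\bf Residual networks} are given, for $1\le l\le L$ and $1<h\le m$, by
\[
y^l=y^{l-1}+\sqrt{\alpha_l}\,y^{l-1,m},\qquad
y^{l-1,1}=\tfrac1{\sqrt n}W^{l,1}y^{l-1},\qquad
y^{l-1,h}=\tfrac1{\sqrt n}W^{l,h}\sqrt2\,\phi(y^{l-1,h-1}).
\]
Their \emph{state} is $s^l=y^l$.

\medskip\noindent{\bf DenseNets} are given, for $1\le l\le L$, by
\[
y^l=\sqrt{\tfrac{\alpha}{nl}}\sum_{h=0}^{l-1}W^{l,h}q^h,\qquad q^h=\sqrt2\,\phi(y^h).
\]
Their state is the concatenation $s^l=(q^0,\dots,q^l)$ for $l<L$, and $s^L=y^L$. We treat $W^l=[W^{l,0},\dots,W^{l,l-1}]$ as a single matrix acting on $s^{l-1}$, which does not affect $\G$.

\medskip
In both cases, set $s^{-1}=x$ and $s^{L+1}=f$, and call the map $s^{l-1}\mapsto s^l$ \emph{block} $l$. A bold index $\bk$ names a weight matrix, and $k$ is the block containing it. With $J^{\bk}=\partial f/\partial W^{\bk}$, we have $\G=\sum_{\bk}\|J^{\bk}\|^2$.

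A whole ReLU layer is inactive with positive probability, so differentiability needs a comment. The ResNet states are almost surely non-zero: $y^0$ has a density, and given the weights preceding $W^{l,m}$, the increment $y^l-y^{l-1}$ either vanishes or has a density. Thus the input $a$ of a weight matrix $W$ can vanish only if it consists of ReLU outputs. By induction over the layers, almost surely either $a\ne0$ and no entry of $Wa$ vanishes, or $a$ is identically zero near $w$. Hence the chain rule holds with $\phi'(u)=\one[u>0]$, and \emph{an input that vanishes has vanishing derivatives}.

For a random variable $A\ge0$, write $\kappa(A)=\E[A^2]/\E[A]^2\ge1$. Then $\eta=\kappa(\G)$, and $\kappa$ is multiplicative over independent factors. Let $Z\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,I_n)$, and put
\[
X=\tfrac1n\|g\|^2,\qquad R=\tfrac2n\|\phi(g)\|^2 .
\]
These are averages of $n$ i.i.d.\ terms of mean $1$ and variance $2$ and $5$ respectively, so $\kappa(X)=1+2/n$ and $\kappa(R)=1+5/n$. Finally, $P$ denotes a product of $m-1$ copies of $R$, independent of each other and of $g$.

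\section{Forward Propagation of Jacobian Norms}\label{sec:main}

We attach two random factors to each block. The factor $F_l$ describes the whole block, and $B_l$ describes the block without its skip connection.
\begin{center}
\begin{tabular}{llll}
\toprule
 & Block & $B_l$ & $F_l$\\
\midrule
ResNet & $l=0$ & $nX/n_0$ & $B_l$\\
 & $1\le l\le L$ & $\alpha_lPX$ & $\|e_1+\sqrt{\alpha_lP/n}\,g\|^2$\\
\midrule
DenseNet & $l=0$ & $nR/n_0$ & $B_l$\\
 & $1\le l<L$ & $\alpha R/l$ & $1+B_l$\\
 & $l=L$ & $\alpha X/L$ & $B_l$\\
\midrule
Both & $l=L+1$ & $Z^2/n$ & $B_l$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{thm:prod}
Let $f$ be a ResNet or a DenseNet. Then $\|s^j\|^2\eqd F_0\cdots F_j$ for $0\le j\le L$, and for every $\bk$,
\begin{equation}\label{eq:prod}
Z^2\,\|J^{\bk}\|^2\ \eqd\ F_0\cdots F_{k-1}\,B_k\,F_{k+1}\cdots F_{L+1},
\end{equation}
where the factors in each product are independent. For $j<k$, Eq.~\ref{eq:prod} also holds conditionally on the weights of blocks $0,\dots,j$, with $\|s^j\|^2$ in place of $F_0\cdots F_j$.
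\end{theorem}

Put $t_l=\E[B_l]/\E[F_l]$ and $K=\prod_{l=0}^L\kappa(F_l)$. Applying $\E$ and $\kappa$ to Eq.~\ref{eq:prod}, and cancelling $\kappa(Z^2)=\kappa(F_{L+1})$, gives
\begin{equation}\label{eq:mom}
p_{\bk}:=\frac{\E\|J^{\bk}\|^2}{\E[\G]}\ \propto\ t_k,
\qquad
\kappa(\|J^{\bk}\|^2)=K\,\frac{\kappa(B_k)}{\kappa(F_k)} .
\end{equation}
Now $\G/\E[\G]$ is the average of the variables $\|J^{\bk}\|^2/\E\|J^{\bk}\|^2$ with weights $p_{\bk}$. We bound its square from below by dropping the cross terms, and from above by convexity:
\begin{equation}\label{eq:sandwich}
K\sum_{\bk}p_{\bk}^2\,\frac{\kappa(B_k)}{\kappa(F_k)}\ \le\ \eta\ \le\ K\max_k\frac{\kappa(B_k)}{\kappa(F_k)} .
\end{equation}
It remains to compute the variances of the entries of the table.

\begin{theorem}\label{thm:res}
Let $f$ be a ResNet with any $n,m,L\ge1$ and $\alpha_1,\dots,\alpha_L>0$. Put $T=\sum_{l=1}^L\frac{\alpha_l}{1+\alpha_l}$, $\rho=(1+\frac2n)(1+\frac5n)^{m-1}$ and $\bar C=n[(1+\frac5n)^m-1]$. Then
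\begin{equation}\label{eq:res1}
\frac{\sum_{\bk}p_{\bk}^2}{1+\bar C/n}\,K\ \le\ \eta\ \le\ \rho K\ \le\ \exp\Big[\frac{5m}n+\frac{\bar C}{n}T\Big],
\end{equation}
and
\begin{equation}\label{eq:res2}
\eta\ \ge\ \frac1m\exp\Big[\frac{T}{8n}\Big].
\end{equation}
Consequently, Eq.~\ref{eq:res} holds, with the same $\xi$ on both sides, for some $C\in[1/8,\bar C]$ and an $\mathcal O(1/n)$ term in $[-5m/n,0]$.
\end{theorem}

By the binomial theorem, $5m\le\bar C\le6^m$ for all $n$, and $\bar C\to5m$ as $n\to\infty$. Thus $C$ stays between two positive constants that do not depend on the width, the depth or the scales.

\begin{theorem}\label{thm:dense}
Let $f$ be a DenseNet with any $n,L\ge1$ and $\alpha>0$, and put $\xi=(1+\frac5n)K$. Then
\begin{equation}\label{eq:dense1}
\max\Big[1,\frac{\xi}{6(L+2)}\Big]\ \le\ \eta\ \le\ \xi\ \le\ \exp\Big[\frac{12+5\alpha}{n}\Big].
\end{equation}
Consequently, Eq.~\ref{eq:dense} holds with $C_1=1/25$, $C_2=12+5\alpha$ and an $\mathcal O(1/n)$ term in $[-C_2/n,0]$.
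\end{theorem}

\begin{remark}\normalfont
The theorems of~\cite{LGW} choose their constants after the scales, and this order is necessary. If all the $\alpha_l$ equal a fixed value, Eq.~\ref{eq:res1} and $\sum_{\bk}p_{\bk}^2\ge1/(mL+2)$ give $\eta^{1/L}\to\kappa(F_1)$ as $L\to\infty$. A depth-uniform Eq.~\ref{eq:res} then forces $C\to n\log\kappa(F_1)/t_1$, which varies with $\alpha_1$ and $n$ (see Eq.~\ref{eq:kappa}). So $C$ can be confined to an interval, but cannot be a function of $m$ alone. For a DenseNet with $\alpha=L$, Eqs.~\ref{eq:sandwich} and~\ref{eq:K} give $\eta\ge(1+\frac5{4n})^{L-1}/(L+2)$, which is unbounded in $L$. So $C_2$ must depend on $\alpha$. The DenseNet rate is uniform in depth but, contrary to the discussion in~\cite{LGW}, not in scale.
\end{remark}

We end with the duality of~\cite[Thms.~1 and~2]{LGW}. Let $f_{\bk}$ be the contribution to $f$ of the paths through $W^{\bk}$. Each such path uses exactly one entry of $W^{\bk}$, so $f_{\bk}=\langle W^{\bk},J^{\bk}\rangle$. Let $f_{(\bk)}$ be the reduced network, in which the connections that bypass $W^{\bk}$ are deleted.

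\begin{corollary}\label{cor:dual}
The variables $f_{\bk}^2$, $f_{(\bk)}^2$ and $Z^2\|J^{\bk}\|^2$ have the same law. In particular, $\E\|J^{\bk}\|^2=\E[f_{(\bk)}^2]$ and $\E\|J^{\bk}\|^4=\frac13\E[f_{(\bk)}^4]$.
\end{corollary}

\section{Related Work}

Eqs.~\ref{eq:res} and~\ref{eq:dense} are due to~\cite{LGW}. So is the idea, used in Eq.~\ref{eq:sandwich}, of bounding $\eta$ through the moments of individual Jacobians. Their duality places $\E\|J^{\bk}\|^4/\E[f_{(\bk)}^4]$ in $[1/3,1]$, and Cor.~\ref{cor:dual} identifies its value. Sums over paths were used earlier for the NTK of vanilla networks in~\cite{HN}.

The sign symmetry behind Lem.~\ref{lem:layer} is well known. A form of the lemma appears in~\cite{ALS}, and in~\cite{HNprod} the same symmetry replaces the ReLU gates in the input-output Jacobian of a vanilla network by independent coins. Writing a norm as a product of layerwise ratios is also standard. In~\cite{SK}, forward and backward ratios and their correlations give the limit of $\eta$ for vanilla networks. In~\cite{LNR}, such products describe the output of ResNets in which the ReLU acts directly on the state. Our argument does not cover that architecture, since it needs a fresh matrix before each ReLU.

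Measuring a norm with a Gaussian vector is the basis of randomized trace estimation~\cite{Girard}, and forward differentiation along a random direction is used as a training method in~\cite{Baydin}. What we add is the use of this derivative as a proof device. It lets a single one-layer fact handle the layers before and after $W^{\bk}$, with the skip connections in place.

\section{Conclusions}

A derivative in a Gaussian direction passes through a ResNet or a DenseNet with the same norm statistics as the activations, except that it misses one skip connection. The finite size bounds on the NTK therefore reduce to the normalized variance of one block. For fixed $m$, this is of order $\alpha_l/((1+\alpha_l)n)$ in a ResNet. In a DenseNet it is $5\alpha^2/((l+\alpha)^2n)$, which is summable over the depth.

\appendix
\section*{Appendix}

\section{A Useful Lemma}

\begin{lemma}\label{lem:layer}
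Let $W$ be an $n\times d$ standard Gaussian matrix, and let $U$ be either $W$ or an independent copy of it. Fix $a,b\in\mathbb R^d$, with $b=0$ if $a=0$. Then
\[
Ub\eqd\|b\|\,g
\qquad\text{and}\qquad
\tfrac2n\big\|\one[Wa>0]\odot Ub\big\|^2\eqd\|b\|^2R .
\]
\end{lemma}

\begin{proof}
The entries of $Ub$ are i.i.d.\ $\mathcal N(0,\|b\|^2)$, which is the first claim. For the second, we may assume $a\ne0$. The pairs $((Wa)_i,(Ub)_i)$ are independent, and each has the same law as its negative. Negation fixes $(Ub)_i^2$ and almost surely flips $\one[(Wa)_i>0]$. This indicator is therefore a fair coin independent of $(Ub)_i^2$. The same holds for the pairs $(g_i,\|b\|g_i)$, which produce $\|b\|^2R$.
\end{proof}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Thm.~\ref{thm:prod}]
Let $V$ be an independent copy of $W^{\bk}$. A dot denotes the derivative at $\varepsilon=0$ when $W^{\bk}$ is replaced by $W^{\bk}+\varepsilon V$. Given $w$,
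\[
\dot f=\langle V,J^{\bk}\rangle\sim\mathcal N(0,\|J^{\bk}\|^2),
\]
so we may replace the left side of Eq.~\ref{eq:prod} by $\dot f^2$. Consider the sequence
\[
v^l=s^l\quad(l<k),\qquad v^l=\dot s^l\quad(l\ge k),
\]
which leads from $x$ to $\dot f$. Reveal the matrices in the order of the forward pass, with $V$ revealed together with $W^{\bk}$. All the assertions follow by iterating this claim: \emph{given the blocks before $l$, the law of $\|v^l\|^2$ is that of $\|v^{l-1}\|^2F_l$ if $l\ne k$, and that of $\|v^{l-1}\|^2B_l$ if $l=k$.}

By the chain rule, $v^{l-1}$ is carried through each matrix $W$ of block $l$, with the scaling of the forward pass, by the gated map $b\mapsto\sqrt2\,\one[Wa>0]\odot Ub$ if a ReLU follows $W$, and by the linear map $b\mapsto Ub$ otherwise. Here $a$ is the input of $W$ in the forward pass, and
\[
(U,b)=
\begin{cases}
(W,a)&\text{before }W^{\bk},\\
(V,a)&\text{at }W^{\bk},\\
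(W,\dot a)&\text{after }W^{\bk}.
\end{cases}
\]
Both $a$ and $b$ are determined by the matrices already revealed, and $a=0$ implies $b=0$ by Sec.~\ref{sec:prelim}. So Lem.~\ref{lem:layer} applies conditionally at every matrix. The skip connection, if there is one, contributes $v^{l-1}$ when $l\ne k$, and $\dot s^{k-1}=0$ when $l=k$.

In a residual block, the $m-1$ gated maps multiply the squared norm by $P$. The last map is linear, so the output of the branch has the law of $\|v^{l-1}\|\sqrt{\alpha_lP/n}\,g$, whose squared norm is $\|v^{l-1}\|^2B_l$. Adding $v^{l-1}$ turns this into $\|v^{l-1}\|^2F_l$, by the rotation invariance of $g$. In a dense block with $1\le l<L$, one gated map gives the squared norm $\|v^{l-1}\|^2\alpha R/l$, and concatenation with $v^{l-1}$ adds $\|v^{l-1}\|^2$. Every other block is a single map with no skip connection, and the lemma gives its entry in the table directly.
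\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:res}]
We have $t_0=t_{L+1}=1$ and $\kappa(F_0)=1+2/n$. For $1\le l\le L$, we have $\E[B_l]=\alpha_l$, $\kappa(B_l)=\rho$ and
\[
F_l=1+2\sqrt{\alpha_lP/n}\,g_1+B_l .
\]
The middle term is odd in $g$, so it is centered and uncorrelated with $B_l$. Hence $\E[F_l]=1+\alpha_l$ and $\Var F_l=4\alpha_l/n+\alpha_l^2(\rho-1)$. That is, $t_l=\alpha_l/(1+\alpha_l)$ and
\begin{equation}\label{eq:kappa}
\kappa(F_l)=1+t_l\Big[(1-t_l)\,\frac4n+t_l\,(\rho-1)\Big].
\end{equation}
The bracket is an average of two numbers in $[2/n,\bar C/n]$. Since $e^u\le1+2u$ on $[0,1]$,
\begin{equation}\label{eq:kb}
e^{t_l/n}\le\kappa(F_l)\le1+\bar Ct_l/n\qquad(0\le l\le L).
\end{equation}
All the ratios $\kappa(B_k)/\kappa(F_k)$ thus lie between $(1+\bar C/n)^{-1}$ and $\rho$. Eq.~\ref{eq:res1} now follows from Eqs.~\ref{eq:sandwich} and~\ref{eq:kb}, together with $\rho\,\kappa(F_0)\le e^{5m/n}$.

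\smallskip\noindent\emph{Proof of Eq.~\ref{eq:res2}.}
We condition on the first half of the network. Let $j\in\{0,\dots,L-1\}$ be maximal with $t_1+\dots+t_j\le T/2$. Since $t_0\ge t_{j+1}$, we have $t_0+\dots+t_j\ge T/2$. By Thm.~\ref{thm:prod} and Eq.~\ref{eq:kb}, the variable $Y=\|s^j\|^2/\E\|s^j\|^2$ satisfies $\E[Y^2]\ge e^{T/(2n)}$.

Let $H=\sum_{\bk:\,k>j}\|J^{\bk}\|^2/\E[\G]$. By Eq.~\ref{eq:mom} and the conditional form of Thm.~\ref{thm:prod},
\[
\E[H]=\frac{1+m(t_{j+1}+\dots+t_L)}{2+mT}\ge\frac12,
\qquad
\E[H\mid\text{blocks }0,\dots,j]=Y\,\E[H].
\]
Jensen's inequality gives $\eta\ge\E[H^2]\ge\frac14\E[Y^2]$ and $\Var H\ge\frac14\Var Y$. As $\eta\ge1$, we get $\eta\ge\eta^{1/4}\ge e^{T/(8n)}/\sqrt2$. This settles $m\ge2$.

If $m=1$, there are no ReLUs. Taking $x=e_1$ by rotation invariance, each $\|J^{\bk}\|^2$ is a polynomial in the weights with non-negative coefficients. Any two such polynomials have non-negative covariance, because $\E[Z^{r+s}]\ge\E[Z^r]\,\E[Z^s]\ge0$ for all integers $r,s\ge0$. Hence $\eta-1\ge\Var H$, and by the AM--GM inequality,
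\[
\eta\ge\tfrac34+\tfrac14\E[Y^2]\ge\E[Y^2]^{1/4}\ge e^{T/(8n)} .
\]

\smallskip\noindent\emph{Deduction of Eq.~\ref{eq:res}.}
Its prefactor equals $\sum_l\alpha_l^2/\big(m(\sum_l\alpha_l)^2\big)\le1/m$. By Eq.~\ref{eq:res2}, both of its inequalities therefore hold for $\xi=\max[\eta,e^{T/(8n)}]$. By Eq.~\ref{eq:res1}, there is a $\lambda\in[0,1]$ with
\[
\log\xi=\lambda\,\frac{T}{8n}+(1-\lambda)\,\frac{5m+\bar CT}{n}.
\]
So $\xi=\exp[5m/n+CT/n]\cdot e^{-5m\lambda/n}$ with $C=\lambda/8+(1-\lambda)\bar C$, as required.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:dense}]
The table gives
\begin{equation}\label{eq:K}
K=\Big(1+\frac5n\Big)\Big(1+\frac2n\Big)\prod_{l=1}^{L-1}\Big(1+\frac{5\alpha^2}{n(l+\alpha)^2}\Big),
\qquad
1\le\frac{\kappa(B_k)}{\kappa(F_k)}\le1+\frac5n .
\end{equation}
There are $L+2$ matrices, so $\sum_{\bk}p_{\bk}^2\ge1/(L+2)$, and Eq.~\ref{eq:sandwich} yields $K/(L+2)\le\eta\le\xi$. Eq.~\ref{eq:dense1} follows, since $\xi\le6K$ and
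\[
\sum_{l\ge1}\frac{\alpha^2}{(l+\alpha)^2}\le\int_0^\infty\frac{\alpha^2\,du}{(u+\alpha)^2}=\alpha .
\]
For Eq.~\ref{eq:dense}, note that $6(L+2)\le12L\le25L\log(L)^2$ when $L\ge2$, and that $1\le\xi\le e^{C_2/n}$ implies $1-C_2/n\le\xi e^{-C_2/n}\le1$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:dual}]
The italicized claim in the proof of Thm.~\ref{thm:prod} remains true for $V=W^{\bk}$, because Lem.~\ref{lem:layer} allows $U=W$. In that case $\dot f=f_{\bk}$. The claim also holds for the states of the reduced network, where $(U,b)=(W,a)$ throughout and block $k$ has no skip connection. So all three variables have the law of the right side of Eq.~\ref{eq:prod}.

The same argument covers the further cases considered in~\cite{LGW}. For a single DenseNet submatrix $W^{k,h}$, the vector $b$ in block $k$ is $s^{k-1}$ with all parts but $q^h$ set to zero, and the common law is that of $\|q^h\|^2B_kF_{k+1}\cdots F_{L+1}$. Unequal widths change only the laws of the factors, in the same way for all three variables.
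\end{proof}

\end{document}
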